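# Boosting a Pool of Models: Shuffling Is Near-Optimal, Greed Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting can merge a pool of pretrained models into one ensemble. In their work on mentored decoding, Tran-Thien and Nock measure such an ensemble by its *boosting advantage*, the sum of the squared edges. They propose to include the models greedily, and notice that swapping two of them sometimes helps. We ask how much the order can matter, and answer up to constant factors. For $T$ models with edges bounded away from $\pm1$, the worst-case loss against the best order is a factor $\Theta(T^2)$ for an arbitrary order, $\Theta(T)$ for sorting by individual quality, and $\Theta(\sqrt T)$ for the greedy rule. A uniformly random order, chosen without looking at the data, loses only a constant factor. We also show that (i) one convex program determines the best advantage up to a constant, (ii) a deterministic algorithm selects and orders $T$ models out of $N$ within a constant factor, and (iii) this problem has no polynomial-time approximation scheme unless P = NP. No assumption is made on the correlations between models.

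## 1 Introduction

Trained language models are plentiful, and combining them is cheaper than training a new one. Tran-Thien and Nock (2026) analyze such combinations with a self-normalized boosting scheme. Models enter one at a time. Each is scored by its *edge* on the current example weights, and the weights are then updated. The training error of the ensemble is exponentially small in the sum of the squared edges.

Since every model changes the weights seen by the later ones, this sum depends on the order. Tran-Thien and Nock suggest drawing from the pool by always taking the largest edge. They also find when two consecutive greedy choices are improved by a swap. Their result concerns one pair of models, and leaves open whether the total loss is negligible or grows with the pool.

**This paper** compares ordering rules with the best order for the same pool. The table gives the worst-case ratios when edges stay bounded away from $\pm1$.

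| Order of the $T$ models | Best advantage / advantage obtained | Result |
|---|---|---|
| Arbitrary | $\Theta(T^2)$ | Proposition 5 |
| Sorted by initial edge | $\Theta(T)$ | Proposition 5 |
| Greedy | $\Theta(\sqrt T)$ | Theorem 8 |
| Uniformly random, in expectation | $\Theta(1)$ | Theorem 7 |

The lower bounds in the table already hold for binary classifiers, where the weight update is that of AdaBoost.

**On random orders**, we attach to a pool a number that involves no order, which we call its *value*. No order collects more than four times the value. Conversely, using a random model lowers the value of the remaining pool by at most a constant times the advantage collected. For small edges, the worst-case ratio of a shuffle lies between $8/3$ and $6$.

**On the greedy rule**, the loss comes from using models too early. Some models have a modest edge now and a much larger one once others have moved the weights. We show that this costs a factor of order $\sqrt T$ on some pools, and never more.

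**On algorithms**, we treat the case where only $T$ of $N$ models may be kept. Adding the value of the remaining pool to the greedy score, with a threshold to account for the budget, brings the ratio from $\Theta(\sqrt T)$ down to a constant.

**Plan of the paper.** Section 2 reviews earlier work. Section 3 defines the problem and bounds the advantage of every order. Section 4 analyzes the random and greedy orders, and Section 5 treats selection. Section 6 discusses the assumptions and a consequence outside boosting, and Section 7 concludes. Short proofs are in the text and the others are in the Appendix.

## 2 Related Work

On **ordering a fixed pool**, the closest result is the swap lemma of Tran-Thien and Nock (2026, Section 6). Their scheme extends that of Nock and Nielsen (2007). Greedy selection from a library of models is an older heuristic (Caruana et al., 2004), and Martínez-Muñoz and Suárez (2007) order such a library using boosting weights. Tamon and Xiang (2000) prove hardness for a different problem, that of pruning a boosted ensemble. For greedy subset selection in regression, Das and Kempe (2011) give ratios that depend on the correlations between features. Recent boosting theory studies a weak learner that has an edge on every reweighting (Alon et al., 2023; da Cunha et al., 2026), which a finite pool used once need not provide. We know of no earlier approximation ratio for the boosting advantage.

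On **coordinate descent**, to which boosting is closely related, greedy selection has rates at least as good as random selection when coordinates can be revisited (Nutini et al., 2015). A fixed cyclic order can be slower than random selection by a factor quadratic in the dimension (Sun and Ye, 2021). For shuffled passes, Oswald and Zhou (2017) give bounds for quadratics that depend on the top eigenvalue. Lee and Wright (2019) and Kim et al. (2025) obtain sharper rates for structured quadratics. These works bound convergence rates, whereas we compete with the best order on each instance.

Several **tools** are borrowed. Measuring progress by relative entropy to a comparison distribution is standard (Freund and Schapire, 1999; Kivinen and Warmuth, 1999). Our value is an entropy-regularized edge problem in the manner of Warmuth et al. (2008), with a quadratic penalty as in Dudík et al. (2007). The case $v=w$ of Theorem 4 is an entropic analogue of the union bound of Gao (2015) for products of projections, which has the same constant. Lemma 6(i) is the usual monotonicity property of proximal maps (Moreau, 1965). Algorithm 1 follows the method of pessimistic estimators (Raghavan, 1988).

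## 3 The ordering problem

Write $[N]=\{1,\dots,N\}$, $\Delta_m$ for the probability simplex, and $\mathrm{KL}$ for relative entropy in nats. We use Pinsker's inequality in the form $\mathrm{KL}(v\|v')\ge\frac12\|v-v'\|_1^2$.

### 3.1 One update, two scores

There are $m$ examples with positive weights $w\in\Delta_m$, and a pool of $N$ models. Model $j$ is represented by its vector of margins $u_j\in[-1,1]^m$. In the notation of Tran-Thien and Nock, $u_{ji}=y_i^\top h_j(x_i)/(2h_{j,\infty})$. A pool is *binary* if all margins are $\pm1$. We exclude the perfect models $u_j\equiv1$ and $u_j\equiv-1$.

The edge of model $j$ on $v\in\Delta_m$ is $e_j(v)=\sum_i v_iu_{ji}$. Using model $j$ at weights $w$ produces the positive weights $w^{[j]}\in\Delta_m$ given by

$$w^{[j]}_i=w_i\,\frac{1-\mu\,u_{ji}}{1-\mu^2},\qquad \mu=e_j(w).\tag{1}$$

Flipping the sign of a model leaves (1) unchanged, so negative edges need no special treatment.

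**Definition 1.** For a sequence $\sigma$ of $T\le N$ distinct models, let $w_1=w$, $\mu_t=e_{\sigma_t}(w_t)$ and $w_{t+1}=w_t^{[\sigma_t]}$. With $\ell(\mu)=-\ln(1-\mu^2)$, put

$$A(\sigma)=\sum_{t=1}^T\mu_t^2,\qquad B(\sigma)=\sum_{t=1}^T\ell(\mu_t),\qquad A^*=\max_\sigma A(\sigma).$$

The score $A$ is the boosting advantage. The score $B$ is the exponent that appears in the proof of the boosting theorem of Tran-Thien and Nock: the examples on which the ensemble has non-positive margin have total weight at most $e^{-B/2}$. If $|\mu_t|\le\kappa<1$ for all $t$, then

$$A(\sigma)\le B(\sigma)\le \frac{A(\sigma)}{1-\kappa^2}.\tag{2}$$

Our main guarantees compare $A^*$ with $B$ and hold for every pool. Inequality (2) converts them into ratios of advantages. Section 6 shows that this conversion needs a bound on the edges.

### 3.2 A bound for all orders

**Definition 2.** For $\theta\ge0$, let $\psi_\theta(e)=\max\{0,e^2-\theta\}$. The *value* of $U\subseteq[N]$ at weights $w$ is

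$$V_\theta(w,U)=\min_{v\in\Delta_m}\Big\{\mathrm{KL}(v\|w)+\sum_{j\in U}\psi_\theta(e_j(v))\Big\}.$$

We write $V$ for $V_0$.

The value is small when a mild reweighting of the examples removes nearly all the edges at once. The threshold $\theta$ is needed only in Section 5.

**Lemma 3.** For all positive $w\in\Delta_m$, all $v\in\Delta_m$ and all $j$,

$$\mathrm{KL}(v\|w^{[j]})+\tfrac14e_j(w)^2\le \mathrm{KL}(v\|w)+e_j(v)^2 .$$

The proof is in Appendix I.1.

**Theorem 4.** For every sequence $\sigma$ and every $v\in\Delta_m$,

$$A(\sigma)\le4\Big(\mathrm{KL}(v\|w)+\sum_{t=1}^Te_{\sigma_t}(v)^2\Big).\tag{3}$$

Consequently $A^*\le4\,(V_\theta(w,[N])+T\theta)$ for every $\theta\ge0$.

*Proof.* Sum Lemma 3 along $\sigma$ and drop $\mathrm{KL}(v\|w_{T+1})\ge0$. For the second claim, use $e^2\le\psi_\theta(e)+\theta$ and the fact that the $\sigma_t$ are distinct, then minimize over $v$. ∎

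### 3.3 Warmup: arbitrary and sorted orders

Call an order *sorted* if $|e_{\sigma_t}(w)|$ is non-increasing in $t$. With two models, this puts the stronger one first, as one would put a target before its drafter.

**Proposition 5.** Let $N=T$. Every order satisfies $A^*\le2T(T+1)A(\sigma)$, and a sorted order satisfies $A^*\le4T\,A(\sigma)$. For even $T$, the suprema of these two ratios over binary pools with arbitrarily small edges are at least $T^2/4$ and $T/2$.

*Proof of the upper bounds.* For $u,\mu\in[-1,1]$ we have $|u-\mu|\le1-\mu u$. Hence, in (1),

$$\|w^{[j]}-w\|_1=\frac{|\mu|}{1-\mu^2}\sum_iw_i|u_{ji}-\mu|\le|\mu|.\tag{4}$$

It follows that $|e_{\sigma_t}(w)|\le\sum_{s\le t}|\mu_s|\le\sqrt{tA(\sigma)}$. For a sorted order we also have $e_j(w)^2\le\mu_1^2\le A(\sigma)$ for every $j$. Both bounds now follow from $A^*\le4\sum_je_j(w)^2$, which is (3) with $v=w$. ∎

The lower bounds are proved in Appendix I.4.

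## 4 Shuffling versus greed

### 4.1 What using one model costs

Using a model removes it from the pool and also moves the weights. The next lemma bounds the combined effect on the value.

**Lemma 6.** Fix positive weights $w$, a set $U$ and $\theta\ge0$. Let $v^*$ attain $V_\theta(w,U)$, and put $\nu_j=e_j(w)$ and $r_j=e_j(v^*)$. There are subgradients $c_j\in\partial\psi_\theta(r_j)$, $j\in U$, such that

(i) $\displaystyle\sum_{j\in U}c_j(\nu_j-r_j)\ge0$;

(ii) for every $j\in U$,

$$V_\theta(w,U)-V_\theta(w^{[j]},U\setminus\{j\})\le\ell(\nu_j)+\psi_\theta(r_j)-\nu_jr_j+\tfrac12(\nu_j-c_j)^2 .$$

The proof is in Appendix I.2. The number $r_j$ is the edge that model $j$ keeps at the optimal reweighting. By (ii), a model can be costly to use only if its present edge $\nu_j$ is small compared with $r_j$. By (i), this cannot happen on average.

### 4.2 Random orders: main theorem

**Theorem 7.** Let $N=T$ and let $\sigma$ be a uniformly random order. Then

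$$\tfrac14A^*\le V(w,[N])\le\mathbb E\big[B(\sigma)+\tfrac12A(\sigma)\big],\qquad\text{so}\qquad A^*\le6\,\mathbb E[B(\sigma)].\tag{5}$$

Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$B(\sigma)\ge\tfrac18A^*-5\ln(1/\delta).\tag{6}$$

The constant $6$ cannot be replaced by one below $8/3$, even for binary pools with arbitrarily small edges.

*Proof of (5).* The first inequality is Theorem 4. For the second, apply Lemma 6 with $\theta=0$, so that $c_j=2r_j$. Put $\xi_j=2r_j-\nu_j$. Since $r_j^2-\nu_jr_j=(\xi_j^2-\nu_j^2)/4$, the two parts of the lemma become

$$\sum_{j\in U}\xi_j^2\le\sum_{j\in U}\nu_j^2,\qquad V(w,U)-V(w^{[j]},U\setminus\{j\})\le\ell(\nu_j)+\tfrac34\xi_j^2-\tfrac14\nu_j^2.\tag{7}$$

Let $U_t$ be the set of models not used before step $t$, and let $Z_t=V(w_t,U_t)$. Given the past, $\sigma_t$ is uniform on $U_t$. Averaging (7) at $(w_t,U_t)$ gives

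$$\mathbb E[Z_t-Z_{t+1}]\le\mathbb E\big[\ell(\mu_t)+\tfrac12\mu_t^2\big].$$

Sum over $t$, and use $Z_{T+1}=V(w_{T+1},\emptyset)=0$. ∎

The rest of the proof is in Appendix I.5. If the edges along all orders are at most $\kappa$ in absolute value, then (2) and (5) give

$$\tfrac23(1-\kappa^2)\,V(w,[N])\le A^*\le4\,V(w,[N]).$$

Thus a single convex program determines the maximum over $T!$ orders up to a constant factor.

### 4.3 The greedy order

A sequence is *greedy* if each $\sigma_t$ maximizes $|e_j(w_t)|$ among the unused models.

**Theorem 8.** For every pool and every $T\le N$, every greedy sequence satisfies

$$A^*\le38\sqrt T\,B(\sigma).$$

For every sufficiently large $T$, there are binary pools with $N=T$ and arbitrarily small edges on which every greedy sequence satisfies $A^*\ge\frac18\sqrt T\,B(\sigma)$.

The proof is in Appendix I.6. The bad pool has two kinds of models. On the order of $\sqrt T$ *fast* models are nearly identical. The others are *slow*: each is weakly correlated with the fast ones, so a long run of slow models builds up a large edge for a fast model to collect. A good order places one fast model after each such run. The fast models start with slightly larger edges, however, so the greedy rule spends all of them first.

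By Theorem 7, a shuffle beats the greedy rule on these pools by a factor $\Omega(\sqrt T)$ in expectation.

## 5 Algorithms and related properties

When $N>T$, we must choose the models as well as their order. We handle the budget through the threshold $\theta$.

The map $\theta\mapsto V_\theta(w,[N])$ is $N$-Lipschitz, non-increasing and zero at $\theta=1$. So there is a unique $\theta\in[0,1]$ with

$$V_\theta(w,[N])=\tfrac32T\theta.\tag{8}$$

> **Algorithm 1: Lookahead**
>
> **Input:** weights $w$, margins $u_1,\dots,u_N$, budget $T$.
>
> **Step 1.** Solve (8) for $\theta$. Set $U\leftarrow[N]$.
>
> **Step 2.** While fewer than $T$ models are used and $C=\{j\in U:e_j(w)^2\ge\theta\}$ is not empty:
>
> - choose $j\in C$ maximizing $\ \ell(e_j(w))+\frac12e_j(w)^2+V_\theta(w^{[j]},U\setminus\{j\})$;
> - append $j$ to $\sigma$, then set $w\leftarrow w^{[j]}$ and $U\leftarrow U\setminus\{j\}$.
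>
> **Step 3.** Complete $\sigma$ to length $T$ with any unused models and return it.

**Theorem 9.** For every pool and every $T\le N$, Algorithm 1 returns a sequence with $A^*\le10\,B(\sigma)$.

The proof is in Appendix I.7.

**Cost and precision.** The algorithm needs the optimal values of at most $NT$ explicit convex programs, plus a bisection for $\theta$. Suppose each value is computed within $\eta$, and (8) holds within $\eta$. The proof then gives $A^*\le10B(\sigma)+24T\eta$. Since $A^*\ge\max_je_j(w)^2$, any fixed factor above $10$ is reached with polynomially many real arithmetic operations, by standard convex optimization.

**A constant loss is unavoidable.** The factor cannot be brought arbitrarily close to $1$.

**Theorem 10.** There is a constant $\alpha<1$ such that, unless P = NP, no polynomial-time algorithm finds a sequence with $A(\sigma)\ge\alpha A^*$ for every rational pool and budget. This holds even when all margins lie in $[-3/4,3/4]$.

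The proof is in Appendix I.8.

## 6 Discussion

**Nearly perfect models.** In (5), $B$ cannot be replaced by $A$ without a bound on the edges. Take two examples with $w=(1-\delta,\delta)$. The pool has $k$ copies of $(1,-1)$ and $T-k$ copies of $(\frac12,0)$. Using the second kind first collects an advantage tending to $(T-k)/4$ as $\delta\to0$.

In a shuffle, fewer than $T/k$ models precede the first copy of $(1,-1)$ on average, and each collects at most $1/4$. Each copy of $(1,-1)$ collects at most $1$ and resets the weights to $(\frac12,\frac12)$. In the run that follows it, every step divides the second weight by $1-\mu_t^2$, so the run collects at most $\ln2$. For $k=\lceil\sqrt T\rceil$, we get $\mathbb E[A]=O(\sqrt T)$ while $A^*=\Omega(T)$.

**Reusing models.** The loss in Theorem 8 arises because models get used up. Suppose that both the greedy rule and its competitor may repeat models. Inequality (3) still holds. Let $s$ minimize $|\mu_s|$ along the greedy sequence. Every model then has absolute edge at most $|\mu_s|\le\sqrt{A/T}$ at $w_s$. Summing (10) of the Appendix gives $\mathrm{KL}(w_s\|w)\le B+\sum_{t<s}|\mu_t\mu_s|\le B+A$. By (3), the competitor collects at most $4(B+2A)\le12B$.

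**Beyond boosting.** The proof of (5) has a Euclidean counterpart. We record it because it needs none of the spectral or structural conditions mentioned in Section 2. We claim no priority for it within the optimization literature.

**Proposition 11.** Let $f:\mathbb R^T\to\mathbb R$ be convex and differentiable, with $f(x+h\mathbf 1_j)\le f(x)+h\,\partial_jf(x)+h^2/2$ for all $x$, $h$ and coordinate vectors $\mathbf 1_j$. Starting from $x$, apply the step $x\leftarrow x-\partial_jf(x)\mathbf 1_j$ once for each $j$, in uniformly random order. The final point $x^+$ satisfies

$$\mathbb E f(x^+)\le\tfrac12f(x)+\tfrac12\min_c\big\{f(x+c)+\tfrac14\|c\|_2^2\big\}.$$

If $f$ is $\lambda$-strongly convex, then $\mathbb Ef(x^+)-\min f\le\frac{1+\lambda}{1+2\lambda}\,(f(x)-\min f)$.

The proof is in Appendix I.9.

## 7 Conclusion

The order of a pool can change its boosting advantage by a factor quadratic in the number of models. Sorting reduces the worst case to a linear factor, and greedy selection reduces it to a square root. Shuffling reduces it to a constant, as does a deterministic rule that accounts for the value of the unused models.

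The exact constant for shuffling remains open between $8/3$ and $6$. Our hardness proof uses $N>T$, so the complexity of finding the best order of a whole pool is also open. Like the boosting advantage itself, all our guarantees concern the training sample.

## References

- N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. *TheoretiCS* 2, 2023.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
- R. Caruana, A. Niculescu-Mizil, G. Crew, A. Ksikes. Ensemble selection from libraries of models. *ICML*, 2004.
- A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.
- A. Das, D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
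- M. Dudík, S. Phillips, R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR* 8, 2007.
- Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.* 29, 1999.
- J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92, 2015.
- D. Kim, J. Lee, C. Yun. Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. *ICML*, 2025.
- J. Kivinen, M. Warmuth. Boosting as entropy projection. *COLT*, 1999.
- C.-P. Lee, S. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.* 39, 2019.
- G. Martínez-Muñoz, A. Suárez. Using boosting to prune bagging ensembles. *Pattern Recognit. Lett.* 28, 2007.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.
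- R. Nock, F. Nielsen. A Real generalization of discrete AdaBoost. *Artif. Intell.* 171, 2007.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.
- P. Oswald, W. Zhou. Random reordering in SOR-type methods. *Numer. Math.* 135, 2017.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
- P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.* 37, 1988.
- R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185, 2021.
- C. Tamon, J. Xiang. On the boosting pruning problem. *ECML*, 2000.
- V. Tran-Thien, R. Nock. Mentored decoding: faster inference meets boosting. arXiv:2609.30474, 2026.
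- M. Warmuth, K. Glocer, S. V. N. Vishwanathan. Entropy regularized LPBoost. *ALT*, 2008.

# Appendix

## I Proofs

### I.1 Proof of Lemma 3

Let $\mu=e_j(w)$, $z=\operatorname{artanh}\mu$ and $e=e_j(v)$. The concave function $u\mapsto\ln(1-\mu u)$ lies above its chord on $[-1,1]$. This gives $\ln(1-\mu u)\ge\frac12\ln(1-\mu^2)-uz$, an inequality of Nock and Nielsen (2007). Since $-\frac12\ln(1-\mu^2)=\ln\cosh z$,

$$\mathrm{KL}(v\|w)-\mathrm{KL}(v\|w^{[j]})=\sum_iv_i\ln\frac{1-\mu u_{ji}}{1-\mu^2}\ge\ln\cosh z-ez .$$

It remains to show that $\ln\cosh z-ez+e^2\ge\mu^2/4$ for $|e|\le1$. By symmetry, assume $z\ge0$.

If $z\ge2$, then $e^2-ez\ge1-z$ and $\ln\cosh z\ge z-\ln2$. The left side is at least $1-\ln2>1/4$.

If $z\le2$, use $e^2-ez\ge-z^2/4$. It suffices that $h(z)=\ln\cosh z-\frac14z^2-\frac14\tanh^2z$ be non-negative. We have

$$h'(z)=\tfrac12(\mu+\mu^3-z)=\tfrac12\mu^3\Big(\tfrac23-\tfrac{\mu^2}5-\tfrac{\mu^4}7-\cdots\Big).$$

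The bracket decreases with $z$, so the minimum of $h$ on $[0,2]$ is at an endpoint. Finally, $h(0)=0$ and $h(2)\ge1-\ln2-\frac14>0$. ∎

### I.2 Proof of Lemma 6

The minimizer $v^*$ is positive, because the penalty is Lipschitz and $x\ln x$ has slope $-\infty$ at $0$. The optimality condition provides $c_k\in\partial\psi_\theta(r_k)$ such that $\ln(v_i^*/w_i)+\sum_{k\in U}c_ku_{ki}$ does not depend on $i$. Averaging this quantity under $v$ and under $v^*$ gives, for every $v\in\Delta_m$,

$$\mathrm{KL}(v\|w)=\mathrm{KL}(v^*\|w)+\mathrm{KL}(v\|v^*)-\sum_{k\in U}c_k\,(e_k(v)-r_k).\tag{9}$$

Taking $v=w$ shows that the sum in (i) equals $\mathrm{KL}(v^*\|w)+\mathrm{KL}(w\|v^*)\ge0$.

For (ii), fix $v$ and put $d=e_j(v)-r_j$. From (1) and $\ln(1-x)\le-x$,

$$\mathrm{KL}(v\|w^{[j]})\ge\mathrm{KL}(v\|w)-\ell(\nu_j)+\nu_je_j(v).\tag{10}$$

For each $k\in U\setminus\{j\}$, convexity gives $\psi_\theta(e_k(v))\ge\psi_\theta(r_k)+c_k(e_k(v)-r_k)$. Add these inequalities to (10) and substitute (9). The terms in $c_k$ cancel for $k\ne j$, leaving

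$$\mathrm{KL}(v\|w^{[j]})+\sum_{k\in U\setminus\{j\}}\psi_\theta(e_k(v))\ \ge\ V_\theta(w,U)-\psi_\theta(r_j)-\ell(\nu_j)+\nu_jr_j+(\nu_j-c_j)d+\mathrm{KL}(v\|v^*).$$

Since $|d|\le\|v-v^*\|_1$, Pinsker's inequality gives $\mathrm{KL}(v\|v^*)\ge d^2/2$. The last two terms therefore sum to at least $-(\nu_j-c_j)^2/2$. Minimizing over $v$ proves (ii). ∎

### I.3 Pools with small edges

The lower bounds use a linear version of (1). Given $g\in[-1,1]^N$, $G\in[-1,1]^{N\times N}$ and a sequence $\sigma$, define *linear edges* of the unused models by

$$g^1_k=g_k,\qquad g_k^{t+1}=g_k^t-G_{\sigma_tk}\,g^t_{\sigma_t}.$$

The *linear advantage* is $L(\sigma)=\sum_t(g^t_{\sigma_t})^2$.

**Lemma A.** Let $\eta>0$. Suppose that $e_k(w)=\eta g_k$ for all $k$, and that $|\sum_iw_iu_{ji}u_{ki}-G_{jk}|\le2\eta$ for all $j\ne k$. Then, along every sequence, each model $k$ not used before step $t$ satisfies $|e_k(w_t)/\eta-g_k^t|\le4^t\eta$.

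*Proof.* By (4), the largest absolute edge at most doubles in one step. Hence $|\mu_t|\le2^{t-1}\eta$ and $\|w_t-w\|_1\le2^{t-1}\eta$. So for $j\ne k$, the sum $\sum_iw_{ti}u_{ji}u_{ki}$ is within $3\cdot2^{t-1}\eta$ of $G_{jk}$. With $j=\sigma_t$, update (1) gives

$$e_k(w_{t+1})=e_k(w_t)-\mu_t\sum_iw_{ti}u_{ji}u_{ki}+\mu_t^2\,e_k(w_{t+1}).$$

For $k\ne j$, this is within $4^t\eta^2$ of $e_k(w_t)-G_{jk}\mu_t$.

Let $D_t$ be the maximum of $|e_k(w_t)-\eta g_k^t|$ over the models not used before step $t$. Then $D_1=0$ and $D_{t+1}\le2D_t+4^t\eta^2$. By induction, $D_t\le4^t\eta^2/2$. ∎

Now fix $g$ and $G$, and let $\eta\to0$. All edges tend to $0$, and both $A(\sigma)/\eta^2$ and $B(\sigma)/\eta^2$ tend to $L(\sigma)$. There are finitely many sequences, so for small $\eta$ every greedy sequence is also greedy for the linear edges.

**A family of binary pools.** Fix $g\in[-1,1]^N$ and $\lambda\in[0,1]^N$. Let $P$ be the law of $(s\chi_1,\dots,s\chi_N)$, where $s,\chi_1,\dots,\chi_N$ are independent signs with $\mathbb Es=0$ and $\mathbb E\chi_j=\lambda_j$. Let $Q$ be the product law on $\{\pm1\}^N$ with mean $g$.

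Take $w=(1-\eta)P+\eta Q$. The examples are the points of its support, and $u_j$ is the $j$-th coordinate. Lemma A applies with $G_{jk}=\lambda_j\lambda_k$.

For this $G$, the linear edge of an unused model $k$ is $g_k-\lambda_kx$, where the scalar $x$ starts at $0$. Using model $j$ replaces $x$ by $x+\lambda_j(g_j-\lambda_jx)$. We need two kinds of models:

- A **fast** model has $\lambda_j=1$. Its linear edge is $g_j-x$, and using it sets $x=g_j$.
- A **slow** model has $\lambda_j=\rho\in(0,1)$ and $g_j=a$. Its linear edge is $a-\rho x$, and using it multiplies $a-\rho x$ by $1-\rho^2$.

By summing a geometric series, a run of slow models that starts at $x$ collects at most

$$\frac{(a-\rho x)^2}{2\rho^2-\rho^4}.\tag{11}$$

### I.4 Proof of the lower bounds in Proposition 5

Use only fast models. Then $L(\sigma)=\sum_t(g_{\sigma_t}-g_{\sigma_{t-1}})^2$, with the convention $g_{\sigma_0}=0$.

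For arbitrary orders, take $g_j=j/T$. The increasing order has $L=1/T$. In the order $\frac T2+1,\,1,\,\frac T2+2,\,2,\dots,T,\,\frac T2$, every difference is at least $1/2$ in absolute value, so $L\ge T/4$.

For sorted orders, give half of the models $g_j=1$ and the others $g_j=0$. A sorted order has $L=2$, and the order that alternates $1,0,1,0,\dots$ has $L=T$.

In both cases, let $\eta\to0$. ∎

### I.5 End of the proof of Theorem 7

**The tail bound.** Keep the notation of Section 4.2 and condition on the past before step $t$. By (7), if $\sigma_t=j$, then

$$\tfrac1{10}\big(Z_t-Z_{t+1}-\ell(\mu_t)-\mu_t^2\big)\le p_j-q_j,\qquad p_j=\tfrac3{40}\xi_j^2,\quad q_j=\tfrac18\nu_j^2 .$$

We have $\xi_j^2\le9$ and $\nu_j^2\le1$. Convexity of the exponential gives

$$e^{p_j}-1\le\frac{e^{27/40}-1}{9}\,\xi_j^2\le0.11\,\xi_j^2,\qquad 1-e^{-q_j}\ge(1-e^{-1/8})\,\nu_j^2\ge0.11\,\nu_j^2 .$$

Therefore $e^{p_j-q_j}\le e^{p_j}-(1-e^{-q_j})\le1+0.11(\xi_j^2-\nu_j^2)$. By (7), the average of this bound over $j\in U_t$ is at most $1$. Taking conditional expectations step by step yields

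$$\mathbb E\exp\Big(\tfrac1{10}\big(V(w,[N])-B(\sigma)-A(\sigma)\big)\Big)\le1 .$$

By Markov's inequality, with probability at least $1-\delta$ we have $2B\ge A+B\ge V(w,[N])-10\ln(1/\delta)$. Since $V(w,[N])\ge A^*/4$, this proves (6).

**The constant $8/3$.** Take an even number $k$ of fast models, half with $g_j=1$ and half with $g_j=-1$. Add $n$ slow models with $a=0$. Alternating the two signs of fast models first gives $L\ge4k-3$.

In any order, the slow models before the first fast one collect nothing. By (11), each later run of slow models collects at most $1/(2-\rho^2)$. The first fast model collects $1$. A later fast model, preceded by a run of $b$ slow ones, has absolute linear edge at most $1+(1-\rho^2)^b$.

In a shuffle with $k$ and $\rho$ fixed and $n\to\infty$, each such $b$ tends to infinity in probability. By bounded convergence,

$$\limsup_{n\to\infty}\ \mathbb E[L]\le k\Big(1+\frac1{2-\rho^2}\Big).$$

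Choose $k$ large and $\rho$ small, then $n$ large, then $\eta$ small. The ratio $A^*/\mathbb E[B]$ then exceeds any given number below $8/3$. ∎

### I.6 Proof of Theorem 8

**Upper bound.** Write $A,B$ for the scores of the greedy sequence, and put $y=(2T)^{1/4}$. Let $s$ minimize $|\mu_s|$ over the first $\lceil\sqrt{T/2}\,\rceil$ steps. Then

$$T\mu_s^2\le y^2A,\qquad s-1\le y^2/2 .$$

We apply (3) to an optimal sequence with $v=w_s$, and bound three contributions.

*Models not used before step $s$.* By the greedy rule, each has absolute edge at most $|\mu_s|$ at $w_s$. The optimal sequence contains at most $T$ of them, so they contribute at most $y^2A$.

*Models used before step $s$.* Let $t<s$. The models $\sigma_t,\dots,\sigma_{s-1}$ were all available at step $t$, so their absolute edges at $w_t$ are at most $|\mu_t|$. Summing Lemma 3 over these steps with $v=w_t$ gives

$$\mathrm{KL}(w_t\|w_s)\le(s-t)\mu_t^2\le\tfrac12y^2\mu_t^2 .$$

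By Pinsker's inequality, $\|w_t-w_s\|_1\le y|\mu_t|$. Hence $|e_{\sigma_t}(w_s)|\le(1+y)|\mu_t|$, and these models contribute at most $(1+y)^2A$.

*The entropy term.* Summing (10) over $t<s$ with $v=w_s$ gives

$$\mathrm{KL}(w_s\|w)\le\sum_{t<s}\big(\ell(\mu_t)-\mu_t\,e_{\sigma_t}(w_s)\big)\le B+(1+y)A .$$

Adding the three bounds and using $A\le B$, we get $A^*\le4(2y^2+3y+3)B\le38\sqrt T\,B$.

**Lower bound.** Let $k$ be the largest even integer with $k(8k+1)\le T$, so that $k\sim\sqrt{T/8}$. Take $k$ fast models, half with $g_j=1$ and half with $g_j=-1$. The other $T-k\ge8k^2$ models are slow, with $a=0.9$ and $\rho^2=1/(8k)$.

Consider an order that is greedy for the linear edges. It starts with a fast model, because $1>a$. After a fast model, $x=\pm1$. Fast models of the opposite sign then have absolute edge $2$, those of the same sign have edge $0$, and slow models have absolute edge at most $a+\rho<2$. So the order alternates through all the fast models before it uses a slow one. By (11),

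$$L\le4k-3+\frac{(a+\rho)^2}{2\rho^2-\rho^4}=\big(4+4a^2+o(1)\big)k .$$

Now consider an order that begins with $k$ blocks, each made of $8k$ slow models followed by one fast model. Each block starts with $|x|\le1$. Since $(1-\rho^2)^{8k}\le1/e$, its slow models leave $a-\rho x\le(a+\rho)/e$. That is,

$$x\ge(1-1/e)\,a\sqrt{8k}-1/e .$$

The fast model that ends the block has absolute edge at least $x-1$. Hence this order has $L\ge\big(8(1-1/e)^2a^2-o(1)\big)k^2$.

The ratio of the two linear advantages is at least

$$\Big(\frac{2(1-1/e)^2a^2}{(1+a^2)\sqrt8}-o(1)\Big)\sqrt T .$$

The constant exceeds $0.126>1/8$. Fix $T$ large, and then take $\eta$ small as in Appendix I.3. ∎

### I.7 Proof of Theorem 9

We first show that, in each iteration of Step 2, some $j\in C$ has score at least the current $V_\theta(w,U)$. Scores are non-negative, so assume that this value is positive. Apply Lemma 6.

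The subgradient $c_j$ equals $2r_j$ if $r_j^2>\theta$, equals $0$ if $r_j^2<\theta$, and lies between $0$ and $2r_j$ otherwise. If all $c_j$ were zero, then (9) with $v=w$ would give $v^*=w$, and all $\psi_\theta(r_j)$ would vanish. The value would then be zero. So, by (i), there is a $j$ with $c_j\ne0$ and $c_j(\nu_j-r_j)\ge0$.

Flipping this model if necessary, assume $c_j>0$. Then $r_j^2\ge\theta$ and $0<c_j\le2r_j\le2\nu_j$. It follows that $j\in C$, that $\psi_\theta(r_j)\le r_j^2\le\nu_jr_j$, and that $|\nu_j-c_j|\le\nu_j$. Part (ii) now gives

$$V_\theta(w,U)\le\ell(\nu_j)+\tfrac12\nu_j^2+V_\theta(w^{[j]},U\setminus\{j\}).\tag{12}$$

The chosen model maximizes the right side over $C$, so it also satisfies (12).

Next we show that $B(\sigma)\ge T\theta$. If Step 2 runs $T$ times, each squared edge is at least $\theta$, and the claim follows. Otherwise $C$ becomes empty. The remaining pool then has value zero, as one sees by taking $v$ equal to the current weights. Summing (12) and using (8) gives $\frac32T\theta\le\frac32B(\sigma)$.

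Theorem 4 and (8) now give $A^*\le10T\theta\le10B(\sigma)$.

With errors of size $\eta$, each use of (12) loses at most $2\eta$. So $T\theta\le B(\sigma)+\frac23(2T+1)\eta$, while $A^*\le10T\theta+4\eta$. Together these give $A^*\le10B(\sigma)+24T\eta$. ∎

### I.8 Proof of Theorem 10

We use the following result of Papadimitriou and Yannakakis (1991) and Arora et al. (1998). There are an integer $d$ and a rational $\zeta\in(0,1)$ for which this problem is NP-hard: given a graph of maximum degree at most $d$ and an integer $T$, distinguish the case where it has an independent set of size $T$ from the case where it has none larger than $(1-\zeta)T$.

Let the graph have vertex set $[N]$ and edge set $E$. Put $\rho=1/(4d^2)$, $\beta=\rho\zeta/20$ and $\eta=4^{-T}\beta$. Take a Sylvester–Hadamard matrix of order $m$, with $|E|<m\le2|E|+2$. Give each $f\in E$ its own non-constant column $\chi_f$. Use uniform weights and the margins

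$$u_j=\eta\mathbf 1+\frac1{2d}\sum_{f\ni j}\chi_f .$$

These lie in $[-3/4,3/4]$ and have polynomial bit size. Lemma A applies with $g\equiv1$, with $G_{jk}=\rho$ for adjacent vertices and $G_{jk}=0$ otherwise.

The linear edge of a vertex is $1$ minus $\rho$ times the sum of the linear edges at which its earlier neighbors were used. By induction it lies in $[1/2,1]$. It equals $1$ if no neighbor came earlier, and is at most $1-\rho/2$ otherwise.

The vertices of a sequence that have no earlier neighbor form an independent set. So in the first case some sequence has $L=T$. In the second case, every sequence has $L\le T(1-\rho\zeta/2)=T(1-10\beta)$.

By Lemma A, $|A(\sigma)/\eta^2-L(\sigma)|\le3\beta T$ for every $\sigma$. Set $\alpha=1-\beta$. In the first case, a sequence with $A(\sigma)\ge\alpha A^*$ has

$$L(\sigma)\ge(1-\beta)(1-3\beta)T-3\beta T\ge T(1-7\beta).$$

Since $L(\sigma)$ is computable in polynomial time, finding such a sequence distinguishes the two cases. ∎

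### I.9 Proof of Proposition 11

For a set $U$ of coordinates, let $W(x,U)$ be the minimum of $f(x+c)+\frac14\|c\|_2^2$ over $c$ supported on $U$. Let $c$ attain it, and put $\nu=-\nabla f(x)$ and $r=-\nabla f(x+c)$. Then $c_j=2r_j$ for $j\in U$. Monotonicity of $\nabla f$ gives $\sum_{j\in U}r_j(\nu_j-r_j)\ge0$.

A step on $j\in U$ leads to $x'=x+\nu_j\mathbf 1_j$, with $f(x')\le f(x)-\nu_j^2/2$. Use $c-c_j\mathbf 1_j$ as a candidate in $W(x',U\setminus\{j\})$, and apply the smoothness assumption at $x+c$:

$$W(x',U\setminus\{j\})-W(x,U)\le-r_j^2-r_j(\nu_j-2r_j)+\tfrac12(\nu_j-2r_j)^2=\tfrac12\nu_j^2-3r_j(\nu_j-r_j).$$

For uniform $j\in U$, the sum $f+W$ therefore does not increase in expectation. At the end of the pass, $U$ is empty and $W=f$. This proves the first claim.

For the second, let $x^*$ minimize $f$, and take $c=\tau(x^*-x)$ with $\tau=2\lambda/(1+2\lambda)$. Strong convexity gives

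$$f(x+c)\le(1-\tau)f(x)+\tau f(x^*)-\tfrac\lambda2\tau(1-\tau)\|x-x^*\|_2^2 .$$

The last term equals $-\frac14\|c\|_2^2$. So the minimum in the first claim is at most $f(x^*)+(f(x)-f(x^*))/(1+2\lambda)$, which yields the stated factor. ∎
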